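\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Superactivation of Classical Wiretap Channels\\ by Public Quantum Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
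\maketitle

\begin{abstract}
We study one-way secret communication over a memoryless wiretap channel when the three parties also share copies of a finite-dimensional state that is \emph{public}: its sender--receiver and sender--eavesdropper marginals are equal. A public state without discord on the receiver's side helps no channel. We prove that every other public state, entangled or not, raises the secrecy capacity of some purely classical wiretap channel from zero to a positive value.

The effect can be almost as large as any resource allows. For suitable classical channels with very large alphabets, a separable public state with $m$ qubits at the receiver raises the capacity from $0$ to $m-O(\log m)$, while no state with $m$ qubits at the receiver adds more than $m$. The rate $m-o(m)$ is still possible when the eavesdropper holds $2^{o(m)}$ copies of the receiver's share.

We also determine, within a factor of two, the capacity of every classical wiretap channel with freely chosen public correlation. Channels with binary input gain nothing, and an explicit ternary channel is superactivated.
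\end{abstract}

\section{Introduction}
Correlation distributed before a transmission can make that transmission more secret. The secrecy capacity of a classical wiretap channel is due to Wyner \cite{Wyn} and to Csisz\'ar and K\"orner \cite{CK}, and that of a quantum one was found in \cite{De,CWY}. Assistance by classical sources is treated in \cite{KDW,PER}. Cai and Winter \cite{CW} let the sender Alice, the receiver Bob and the eavesdropper Eve share an arbitrary quantum state. They proved a coding theorem and asked which states are of any use. For pure states they proposed entanglement between Alice and Bob as the criterion. This extended a conjecture on communication without an eavesdropper \cite{BWY}, which Wang has since disproved \cite{Wang}.

We answer the question for the states that look least promising. Call a state public if Eve is correlated with Alice exactly as Bob is. Such a state yields no secrecy over a channel that gives Bob and Eve the same output. For classical channels there are two further reasons to expect nothing: entanglement does not increase their Shannon capacity \cite{BSST}, and public classical correlation does not increase their secrecy capacity. Nevertheless, for finite-dimensional systems and one-way communication, we prove the following.
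\begin{enumerate}
\item A public state helps some wiretap channel if and only if it has discord on Bob's side. In that case it superactivates a \emph{classical} channel, which depends on the state (Theorem~\ref{thm:main}).
\item For suitable classical channels of zero secrecy capacity, $m$ public qubits give $m-O(\log m)$ secret bits. To leading order, a perfect secret key of $m$ bits does no better (Theorem~\ref{thm:rate}).
\item A single-letter formula with a quantum auxiliary system gives the capacity of a classical channel with free public correlation within a factor of two. Three input letters are necessary and sufficient for a gain to be possible (Theorem~\ref{thm:channels}).
\end{enumerate}

The closest earlier result is the superactivation of the private capacity by Zhu and Wang \cite{ZW}. They pair a particular four-level channel with an erasure channel and obtain about $1.9\times10^{-4}$ private bits. Further examples are in \cite{UHE,Hir}, and one with separable discordant inputs is in \cite{Sep}. Earlier, one quantum output was shown to suffice for non-additivity of the private information \cite{TBR}. In all these examples the main channel has a quantum output. Ours is classical, we characterise all public helpers, and our rates are asymptotically optimal. The models differ in one respect: in \cite{ZW,UHE,Hir,Sep} Eve holds the whole environment, whereas here, as in \cite{CK,CW,TBR}, she receives a specified output.

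Several ideas are borrowed. Symmetry between Bob and Eve as a quantum notion of being public comes from \cite{Smi,BO}, and discord bounds key rates in \cite{Pir}. Bob's channel in Theorem~\ref{thm:rate} is a variant of hidden matching \cite{BJK}, and its Fourier analysis follows the approach of \cite{GKKRW}. Theorem~\ref{thm:channels} uses Frenkel's integral formula \cite{Fre}.

Section~\ref{sec:scene} sets up the problem and Section~\ref{sec:prel} collects the tools. The theorems are proved in Section~\ref{sec:main} and their consequences are discussed in Section~\ref{sec:disc}.

\section{Communication scenario}
\label{sec:scene}
Hilbert spaces are finite-dimensional and wiretap channels have finite alphabets. Entropies are in bits unless stated otherwise.

\begin{definition}
A \emph{wiretap channel} is a cptp map $\cN:A\to BE$. It is \emph{classical} if it reads a letter $x\in\cX$ in a fixed basis of $A$ and hands Bob and Eve letters $Y$ and $Z$, with transition probabilities $W(y|x)$ and $V(z|x)$. We then write $\cN=(W,V)$.
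\end{definition}

\begin{definition}[\cite{CW}]
Let the parties share $n$ copies of a state $\zeta^{A'B'E'}$. In a \emph{code}, Alice applies a message-dependent channel $A'^n\to A^n$ and sends the result through $\cN^{\ox n}$, and Bob measures $B^nB'^n$. The \emph{assisted private capacity} $P(\cN,\zeta)$ is the supremum of the rates at which two quantities tend to zero: the average decoding error, and the average trace distance of Eve's state on $E^nE'^n$ from a fixed state. For trivial $\zeta$ we write $P(\cN)$.
\end{definition}

\begin{definition}
The state $\zeta$ is \emph{public} if $B'\simeq E'$ and $\zeta^{A'B'}=\zeta^{A'E'}$. It \emph{has discord} if the operators $\Tr_{A'}[(\Lambda\ox\1)\zeta^{A'B'}]$, $\Lambda\ge0$, do not all commute.
\end{definition}

The amount of discord \cite{OZ,HV} is
\[
 \cD(\zeta)=I(A':B')-\sup_K I(A':K),
\]
where $K$ is the outcome of a measurement on $B'$. If the operators above commute, measuring in a common eigenbasis shows $\cD(\zeta)=0$. A typical public state is the fully separable state $\sum_a p_a\proj{a}\ox\rho_a\ox\rho_a$. It has discord as soon as two of the $\rho_a$ fail to commute.

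\section{Preliminaries}
\label{sec:prel}
We use two results of \cite[Sec.~IV]{CW}. The first is
\begin{equation}\label{eq:multi}
 P(\cN,\zeta)=\sup\frac1n\big[I(U:B^nB'^n)-I(U:E^nE'^n)\big].
\end{equation}
The supremum is over $n$, classical variables $U$ independent of the shared states, and modulations $\cE_u:A'^n\to A^n$. For the second, let $\zeta=(\id\ox\cZ)\phi_0$ with $\phi_0^{A'A''}$ pure and $\cZ:A''\to B'E'$ a channel. Every ensemble $\{q(u),\eta_u^{AA''}\}$ with average marginal $\phi_0^{A''}$ gives
\begin{equation}\label{eq:GP}
 P(\cN,\zeta)\ge I(U:BB')-\max\{I(U:EE'),I(U:A'')\},
\end{equation}
where $BB'EE'$ is the output of $\cN\ox\cZ$. Leaving resources unused also shows
\begin{equation}\label{eq:scale}
 kP(\cN,\zeta)\ge\max\{P(\cN,\zeta^{\ox k}),P(\cN^{\ox k},\zeta)\}.
\end{equation}

For $\cN=(W,V)$ and an input distribution $q$, let $f(q)=H(Y)-H(Z)$, and let $\check f$ be the lower convex envelope of $f$. The formula of \cite{CK} reads
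\begin{equation}\label{eq:CK}
 P(\cN)=\max_q\,[f(q)-\check f(q)].
\end{equation}
So $P(\cN)=0$ exactly when $f$ is convex, that is, when $V$ is less noisy than $W$ \cite{vD}. Put $\Phi_{q,\delta}(w)=\ip{w}{\delta}^2/\ip{w}{q}$, and write $W_y$ for the vector $W(y|\cdot)$. Taking second derivatives, $P(\cN)=0$ if and only if
\begin{equation}\label{eq:LN}
 \sum_y\Phi_{q,\delta}(W_y)\le\sum_z\Phi_{q,\delta}(V_z)
\end{equation}
for all distributions $q>0$ and all $\delta$ with $\sum_x\delta_x=0$.

\begin{lemma}\label{lem:est}
Suppose that for each real function $g(Y)$ there is a real function $h(Z)$ with $\EE[h|x]=\EE[g|x]$ and $\Var[h|x]\le\Var[g|x]$ for all $x$. Then $P(\cN)=0$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:LN} is the maximum over $g$ of $\sum_x(2\delta_x\EE[g|x]-q_x\EE[g^2|x])$, and likewise for the right side.
\end{proof}

This is a scalar form of the variance criterion of \cite{ZW0}. There $h$ depends linearly on $g$, and the comparison survives quantum side information. Our $h$ will be nonlinear in $g$.

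For $\omega>0$ with eigenvalues $\lambda_i$ and Hermitian $\Delta$, the second derivative of $\Tr\omega\ln\omega$ in the direction $\Delta$ is
\[
 J_\omega(\Delta)=\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j},
\]
where the quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. It is homogeneous of degree one in $(\omega,\Delta)$. We have $J_\omega(\omega)=\Tr\omega$, and $J_{\omega\ox\sigma}(\Delta\ox\sigma)=J_\omega(\Delta)$ for a state $\sigma>0$. The probability density $\beta(t)=\frac{\pi}{2}(1+\cosh\pi t)^{-1}$ has Fourier transform $x/\sinh x$, so (cf.~\cite{SBT})
\begin{equation}\label{eq:beta}
 \frac{\ln a-\ln b}{a-b}=\int_{\mathbb R}\beta(t)\,\frac{(a/b)^{\mathrm{i}t/2}}{\sqrt{ab}}\,dt .
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Which public correlations help}

\begin{theorem}\label{thm:main}
Let $\zeta$ be public.
\begin{enumerate}
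\item[(a)] Every wiretap channel, classical or quantum, satisfies $P(\cN)\le P(\cN,\zeta)\le P(\cN)+\cD(\zeta)$.
\item[(b)] If $\zeta$ has discord, there is a classical wiretap channel with $P(\cN)=0<P(\cN,\zeta)$.
\end{enumerate}
\end{theorem}

For (b) we show that if no such channel exists, a classical channel reproduces all entropic properties of Bob's conditional states. We then show that non-commuting states rule this out in some tensor power.

Let $\{\rho_a\}_{a\in\cA}$ be finitely many states with invertible sum, and put $\rho(s)=\sum_as_a\rho_a$ for $s\in\mathbb R^{\cA}$.

\begin{definition}
A \emph{classical model} of $\{\rho_a\}$ is a finite positive measure $\mu$ on the probability simplex over $\cA$ such that, for all $s>0$ and all $r\in\mathbb R^{\cA}$,
\begin{equation}\label{eq:model}
 J_{\rho(s)}(\rho(r))=\int\frac{\ip{\ell}{r}^2}{\ip{\ell}{s}}\,d\mu(\ell).
\end{equation}
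\end{definition}

Taking $r=s$ shows that each $\ell_a\,d\mu$ is a probability measure. So a model is a classical channel $a\mapsto L$, possibly with continuous output. Integrate \eqref{eq:model} twice along the segment between probability vectors $s,s'>0$. This shows that $D(\rho(s)\|\rho(s'))$ equals the relative entropy of the corresponding laws of $L$.

\begin{lemma}\label{lem:sep}
Let $\zeta$ be public, and let a measurement on $A'$ give outcome $a$ with probability $p_a>0$, leaving $B'$ in the state $\rho_a$. If $\{\rho_a\}$ has no classical model, some classical wiretap channel has $P(\cN)=0<P(\cN,\zeta)$.
\end{lemma}

\begin{proof}
Let $\cX=\cA\times\{\pm1\}$. For $w\in(0,\infty)^{\cX}$ put
\[
 s_a=\tfrac{p_a}{2}(w_{a,+}+w_{a,-}),\qquad r_a=\tfrac{p_a}{2}(w_{a,+}-w_{a,-}),
\]
and $G(w)=J_{\rho(s)}(\rho(r))$. Let $\cT$ be the compact set of pairs $(q,\delta)$ with $q$ a distribution on $\cX$, $\sum_x\delta_x=0$ and $\sum_x\delta_x^2=1$. On $\Omega=[1,2]^{\cX}$, consider the convex cone $\cK$ of functions $\int\Phi_{q,\delta}\,d\nu$, with $\nu$ a finite positive measure on $\cT$.

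Let $\Omega_0$ consist of the points $\1+e_x$, where $e_x$ is a unit vector. Then
\begin{equation}\label{eq:mass}
 \sum_{w\in\Omega_0}\Phi_{q,\delta}(w)\ge\tfrac12\quad\text{on }\cT .
\end{equation}
So the values on $\Omega_0$ bound the mass of $\nu$. By weak compactness, $\cK$ is closed in the topology of pointwise convergence.

\emph{Step 1: $G\notin\cK$.} Suppose that $G=\int\Phi_{q,\delta}\,d\nu$ on $\Omega$. In the coordinates $(s,r)$ write
\[
 \ip{w}{q}=\ell(s)+\ell'(r),\qquad \ip{w}{\delta}=m'(s)+m(r).
\]
The four linear forms are uniformly bounded. The coefficients of $\ell$ are non-negative and sum to at least $1$.

Since $G$ vanishes at $r=0$, we have $m'=0$ almost everywhere. Replace $r$ by $tr$, divide by $t^2$ and let $t\to0$. For all $r$ and all $s$ in an open set, this gives
\begin{equation}\label{eq:pre}
 J_{\rho(s)}(\rho(r))=\int\frac{m(r)^2}{\ell(s)}\,d\nu .
\end{equation}
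The left side is the Hessian of $F(s)=\Tr\rho(s)\ln\rho(s)$. Compute $\frac12\partial_r^2\partial_{r'}^2F$ from \eqref{eq:pre} and its polarisation in three ways. It equals the integral against $\ell(s)^{-3}d\nu$ of each of
\[
 m(r)^2\ell(r')^2,\quad m(r')^2\ell(r)^2,\quad m(r)m(r')\ell(r)\ell(r').
\]
Hence $\int[m(r)\ell(r')-m(r')\ell(r)]^2\ell(s)^{-3}d\nu=0$. So almost everywhere $m=\kappa\ell$ with a bounded scalar $\kappa$.

Normalise $\ell$ and absorb the factors into the measure. Then \eqref{eq:pre} becomes \eqref{eq:model} on an open set of $s$. Both sides are real-analytic for $s>0$, so we have a classical model, contrary to assumption.

\emph{Step 2: the channel.} By the Hahn--Banach theorem there is a finitely supported signed measure $\tau$ on $\Omega$ with $\tau(G)<0$ and $\tau(\Phi_{q,\delta})\ge0$ on $\cT$. Add a small multiple of the counting measure on $\Omega_0$. By \eqref{eq:mass} we may then assume $\tau(\Phi_{q,\delta})\ge c>0$ on $\cT$, while still $\tau(G)<0$.

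List the vectors $|\tau(w)|\,w$ as $b^1,b^2,\dots$ where $\tau(w)<0$, and as $e^1,e^2,\dots$ where $\tau(w)>0$. For large $N$ define
\begin{align*}
 W_y&=b^y/N, & W_0&=\1-\textstyle\sum_{y\geq1} b^y/N,\\
 V_z&=e^z/N, & V_0&=\1-\textstyle\sum_{z\geq1} e^z/N .
\end{align*}
At $w=\1$ we have $\ip{w}{\delta}=0$ and $r=0$. So $G$ and $\Phi_{q,\delta}$ are $O(N^{-2})$ at $W_0$ and $V_0$, uniformly on $\cT$. By homogeneity,
\begin{align*}
 \sum_z\Phi_{q,\delta}(V_z)-\sum_y\Phi_{q,\delta}(W_y)&\ge \frac cN-O(N^{-2}),\\
 \sum_yG(W_y)-\sum_zG(V_z)&=\frac{|\tau(G)|}{N}+O(N^{-2}).
\end{align*}
Fix $N$ so large that both differences are positive. Then $P(\cN)=0$ by \eqref{eq:LN}.

\emph{Step 3: the modulation.} Let $U$ be a uniform sign. Alice measures $a$, draws a sign $v$ with probability $(1+\theta uv)/2$, and inputs $(a,v)$. Given $u$, Bob's state is $\bigoplus_y[\rho(s^y)+\theta u\rho(r^y)]$, where $(s^y,r^y)$ are the coordinates of $W_y$. Therefore
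\[
 I(U:YB')=\frac{\theta^2}{2\ln2}\sum_yG(W_y)+o(\theta^2).
\]
Since $\zeta$ is public, the same formula holds for Eve with $V_z$ in place of $W_y$. For small $\theta>0$, \eqref{eq:multi} gives $P(\cN,\zeta)>0$.
\end{proof}

\begin{lemma}\label{lem:power}
If the $\rho_a$ do not all commute, then for some $k$ the family $\{\rho_{a_1}\ox\dots\ox\rho_{a_k}\}$ has no classical model.
\end{lemma}

\begin{proof}
We work in nats. The commutator $[\rho(s),\rho(s')]$ is a nonzero bilinear map. So there are probability vectors $s_\pm>0$ for which the states $\rho(s_\pm)=\sigma\pm\Delta$ do not commute. Then $[\sigma,\Delta]\ne0$. Put $\sigma_x=\sigma+x\Delta$.

Suppose a model exists for every $k$. Take independent uniform signs $T_1,\dots,T_k$, draw $a_i$ from $s_{T_i}$, and let $L$ be the output of the model. Put $\xi_i=\EE[T_i|L]\in[-1,1]$.

The model preserves relative entropies, and hence Holevo informations. These are additive on product ensembles, so $I(T^k:L)=\sum_iI(T_i:L)$. Thus the $T_i$ are independent given $L$. By Bayes' rule and linearity, the state $\bigotimes_i\sigma_{x_i}$, $|x_i|\le1$, corresponds to the density $\prod_i(1+x_i\xi_i)$ with respect to the law of $L$. All expectations below refer to this law.

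We compute the variance of $\Theta_k=\frac1k\sum_i\xi_i^2$ in two ways.

\emph{First computation.} By \eqref{eq:model}, $\EE\xi_i^2=J_\sigma(\Delta)$, and $\EE\xi_i^2\xi_j^2=J_{\sigma\ox\sigma}(\Delta\ox\Delta)$ for $i\ne j$. In an eigenbasis of $\sigma$ define the real function
\[
 \varphi(t)=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{\lambda_i\lambda_j}}\Big(\frac{\lambda_i}{\lambda_j}\Big)^{\mathrm{i}t/2}.
\]
By \eqref{eq:beta} the two moments equal $\int\beta\varphi$ and $\int\beta\varphi^2$. Since $[\sigma,\Delta]\neq0$, a nonzero frequency occurs in $\varphi$ with a positive coefficient, so $\varphi$ is not constant. Hence
\begin{equation}\label{eq:var}
 \lim_{k\to\infty}\Var\Theta_k=\int\beta\varphi^2-\Big(\int\beta\varphi\Big)^2=:v>0 .
\end{equation}

\emph{Second computation.} Fix $0<|x|\le\frac12$. Put $d=D(\sigma\|\sigma_x)>0$ and $\Lambda_x=-\frac1k\sum_i\ln(1+x\xi_i)$, so that $\EE\Lambda_x=d$. Let
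\[
 \omega_k=e^{-kd}\sigma^{\ox k}+(1-e^{-kd})\sigma_x^{\ox k}.
\]
For any $\eta>0$, the quantum Stein lemma \cite{HP} gives tests $0\le M_k\le\1$ with $\Tr M_k\sigma^{\ox k}\to1$ and $\Tr M_k\sigma_x^{\ox k}\le e^{-k(d-\eta)}$. Then $\Tr M_k\omega_k\le2e^{-k(d-\eta)}$. Data processing yields
\[
 \liminf_k\tfrac1kD(\sigma^{\ox k}\|\omega_k)\ge d .
\]
In the model, on the other hand,
\begin{align*}
 D(\sigma^{\ox k}\|\omega_k)&=-\EE\ln\big(e^{-kd}+(1-e^{-kd})e^{-k\Lambda_x}\big)\\
 &\le k\,\EE\min\{d,\Lambda_x\}-\ln(1-e^{-kd}).
\end{align*}
So $\EE(d-\Lambda_x)_+\to0$. As $\EE\Lambda_x=d$ and $|\Lambda_x|\le\ln2$, it follows that $\Var\Lambda_x\to0$.

Finally, $0\le-\ln(1-y)-y\le y^2$ for $0\le y\le\frac14$. Hence
\[
 \big|\Theta_k-x^{-2}(\Lambda_x+\Lambda_{-x})\big|\le x^2 .
\]
This gives $\sqrt v\le x^2$ for all $0<x\le\frac12$, contradicting \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
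(a) Alice may ignore her share, which gives the lower bound. For the upper bound, dilate a measurement on $B'$ to an isometry $B'\to KF$, and fix modulations in \eqref{eq:multi}. The system $UB^n$ is obtained from $A'^n$ by a channel, so
\begin{align*}
 &I(U:B^nB'^n)-I(U:B^nK^n)=I(U:F^n|B^nK^n)\\
 &\quad\le I(UB^n:F^n|K^n)\le I(A'^n:F^n|K^n)\\
 &\quad=n[I(A':B')-I(A':K)].
\end{align*}
Eve can perform the same measurement on $E'$. Since $\zeta$ is public, this produces the same state on $UE^nK^n$ as measuring $B'$ does. Thus $I(U:E^nE'^n)\ge I(U:E^nK^n)$.

Conditioned on $K^n$, the modulations form an ordinary input ensemble for $\cN^{\ox n}$. So \eqref{eq:multi} with trivial $\zeta$ gives
\begin{equation}\label{eq:condK}
 I(U:B^nK^n)-I(U:E^nK^n)\le nP(\cN).
\end{equation}
Combine the three bounds and optimise over the measurement.

(b) Restrict $B'$ and $E'$ to the support of $\zeta^{B'}$. Let Alice make an informationally complete measurement, and omit outcomes of probability zero. The conditional states $\rho_a$ then do not all commute. By Lemma~\ref{lem:power} some tensor power has no classical model. Apply Lemma~\ref{lem:sep} to $\zeta^{\ox k}$, and then \eqref{eq:scale}.
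\end{proof}

\subsection{How much they can help}

\begin{theorem}\label{thm:rate}
For all integers $m\ge2$ and $j\ge1$ there are a classical wiretap channel $\cN$ with $2^{2^m}$ input letters and a state
\[
 \zeta=\sum_ap_a\proj{a}^{A'}\ox\psi_a^{B'}\ox(\psi_a^{\ox j})^{E'},
\]
with $\psi_a$ pure states of $m$ qubits, such that $P(\cN)=0$ and
\[
 P(\cN,\zeta)\ge m-5\log m-3\log j-11 .
\]
Conversely, $P(\cN,\zeta)\le P(\cN)+\log|B'|$ for every classical wiretap channel and every state $\zeta$, public or not.
\end{theorem}

For $j=1$ the state is public and $\cD(\zeta)\le m$. So on this family the bound of Theorem~\ref{thm:main}(a) is tight to leading order as well.

\begin{proof}
For the converse, $U$ and $Y^n$ are classical, so $I(U:B'^n|Y^n)\le n\log|B'|$. Also $I(U:Z^nE'^n)\ge I(U:Z^n)$. Now use \eqref{eq:multi}.

\emph{Step 1: the channel.} Put
\[
 d=2^m,\quad \ell=mj,\quad L=2^\ell,\quad \epsilon=1/m,\quad r=72\ell^3/\epsilon^2 .
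\]
Let $\cX=\{\pm1\}^d$, with entrywise multiplication.

An auxiliary channel $W_0$ draws a uniform colouring $c:[d]\to[r]$ and uniform signs $b\in\{\pm1\}^r$. It outputs $(c,x')$ with $x'_i=x_ib_{c(i)}$. Thus it reveals $x$ up to one sign per colour, and its output is uniform if $x$ is.

Bob's channel $W$ applies $W_0$ with probability $1-\epsilon$. Otherwise it outputs a uniform pair $(c,x')$.

Eve's channel $V$ outputs $x$ itself with probability $\epsilon$. Otherwise it outputs a list of $L$ strings. The list has $x$ at a uniformly random position and independent uniform decoys elsewhere.

\emph{Step 2: a maximal inequality.} Let $g(c,x')$ have mean zero and $L^2$ norm $\|g\|$ under the uniform distribution. Let $\phi(x)$ be its expectation under $W_0(\cdot|x)$. We claim that, for uniform $x^1,\dots,x^L$,
\begin{equation}\label{eq:max}
 \EE\max_i\phi(x^i)^2\le18\,\ell^3\|g\|^2/r .
\end{equation}

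Expand $g(c,\cdot)$ and $\phi$ in the characters $\prod_{i\in S}x_i$. Call $S\subseteq[d]$ \emph{even} for $c$ if it contains each colour an even number of times. Averaging over $b$ gives
\[
 \hat\phi(S)=\EE_c\big[1_{S\text{ even}}\;\hat g_c(S)\big].
\]
This vanishes if $S$ is empty or $|S|$ is odd. For $|S|=2k$, Cauchy--Schwarz gives $\hat\phi(S)^2\le\pi_k\,\EE_c\hat g_c(S)^2$, where
\[
 \pi_k=\Pr[S\text{ even}]=\EE_b\Big(\frac{b_1+\dots+b_r}{r}\Big)^{2k}.
\]
The sequence $\pi_k$ is non-increasing. A union bound over the pairings of $S$ gives $\pi_k\le(2k-1)!!\,r^{-k}\le(k/r)^k$.

Split $\phi=\phi_1+\phi_2$ into degrees at most $2\ell$ and above $2\ell$. For $1\le k\le\ell$ we have $(2\ell)^{2k}\pi_k\le(4\ell^3/r)^k\le4\ell^3/r$. Bonami's hypercontractive inequality \cite{Bon} therefore gives
\[
 \|\phi_1\|_{2\ell}^2\le\sum_S(2\ell-1)^{|S|}\hat\phi_1(S)^2\le\frac{4\ell^3}{r}\|g\|^2 .
\]
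Consequently
\begin{align*}
 \EE\max_i\phi_1(x^i)^2&\le L^{1/\ell}\|\phi_1\|_{2\ell}^2\le 8\ell^3\|g\|^2/r,\\
 \EE\max_i\phi_2(x^i)^2&\le L\,\pi_\ell\|g\|^2\le(2\ell/r)^\ell\|g\|^2\le2\ell^3\|g\|^2/r .
\end{align*}
Minkowski's inequality and $(\sqrt8+\sqrt2)^2=18$ prove \eqref{eq:max}.

\emph{Step 3: $P(\cN)=0$.} We apply Lemma~\ref{lem:est}. After subtracting a constant, $g$ is as in Step~2. Under $W$, its conditional mean is $\bar g(x)=(1-\epsilon)\phi(x)$. The uniform branch of $W$ ensures $\Var[g|x]\ge\epsilon\|g\|^2$.

On a list, let $h$ be a value of largest modulus that $\bar g$ takes on the entries. Either $h=\bar g(x)$, or $h$ comes from a decoy and $|h|\geq|\bar g(x)|$. In both cases $|h-\bar g(x)|$ is at most twice the largest $|\bar g|$ among the decoys. By \eqref{eq:max},
\[
 \EE[(h-\bar g(x))^2\,|\,x,\text{list}]\le72\ell^3\|g\|^2/r=\epsilon^2\|g\|^2 .
\]
The bias $\Gamma(x)=\EE[h-\bar g(x)\,|\,x,\text{list}]$ thus obeys $|\Gamma(x)|\le\epsilon\|g\|$. When Eve sees $x$ itself, set $h=\bar g(x)-\frac{1-\epsilon}{\epsilon}\Gamma(x)$. Then $\EE[h|x]=\bar g(x)$, and
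\[
 \Var[h|x]\le\Big(1-\epsilon+\frac{(1-\epsilon)^2}{\epsilon}\Big)\epsilon^2\|g\|^2\le\epsilon\|g\|^2 .
\]
Hence $P(\cN)=0$.

\emph{Step 4: the assisted rate.} Let $a$ be uniform on $\cX$ and $\ket{\psi_a}=d^{-1/2}\sum_ia_i\ket i$. Let $U$ be a uniformly random row of the $d\times d$ Walsh--Hadamard sign matrix. Alice inputs $X=Ua$. Then $X$ is uniform and independent of $U$. Given $(u,x)$, Bob's share is $\psi_{ux}$.

The average of $\psi_{ux}$ over $u$ is maximally mixed, so $S(B'|Y)=m$. Now condition on $U=u$ and $Y=(c,x')$. With probability $1-\epsilon$ the channel applied $W_0$. In that case $\ket{\psi_{ux}}$ lies in the span of the $r$ restrictions of $\ket{\psi_{ux'}}$ to the colour classes. Hence $S(B'|YU)\le\log r+\epsilon m+1$, and
\[
 I(U:YB')\ge m-\log r-2 .
\]

The branch in which Eve sees $x$ contributes at most $\epsilon H(U)=1$ to $I(U:ZE')$. In the list branch $U$ is independent of $Z$, so $I(U:ZE')\le I(UZ:E')$. Given $(u,z)$, her share is $\omega=\frac1L\sum_i\psi_{uz^i}^{\ox j}$. Over the randomness of the list, this is an average of $L$ independent pure states with a common mean $\bar\omega$ of rank at most $d^j=L$. As in the convex split lemma \cite{ADJ},
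\begin{align*}
 I(UZ:E')=\EE D(\omega\|\bar\omega)&\le\log\EE\Tr\omega^2\bar\omega^{-1}\\
 &=\log\frac{\operatorname{rank}\bar\omega+L-1}{L}\le1 .
\end{align*}
Altogether $I(U:ZE')\le2$. By \eqref{eq:multi}, $P(\cN,\zeta)\ge m-\log r-4$. Insert $r=72j^3m^5$.
\end{proof}

\subsection{Which classical channels can be helped}
For a classical wiretap channel define
\[
 P_{\rm q}(\cN)=\sup\,[I(U:Y|R)-I(U:Z|R)].
\]
The supremum is over states on $UXR$, with $U$ and $X$ classical and $R$ a quantum system of any finite dimension. Formulas of this type occur for symmetric side channels \cite{Smi,BO}. The condition $P_{\rm q}=0$ is the completely less noisy order of \cite{HRF}.

\begin{theorem}\label{thm:channels}
Let $\cN$ be a classical wiretap channel.
\begin{enumerate}
\item[(a)] $\frac12P_{\rm q}(\cN)\le\sup_{\zeta\text{ public}}P(\cN,\zeta)\le P_{\rm q}(\cN)$.
\item[(b)] If $|\cX|=2$, then $P(\cN,\zeta)=P(\cN)$ for all public $\zeta$.
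\item[(c)] Let $|\cX|=3$. Let Bob receive a uniformly random letter different from $x$. Let Eve receive $x$ with probability $\eta\in[\frac12,1)$, and an erasure otherwise. Then $P(\cN)=0<P(\cN,\zeta)$ for some public $\zeta$ with $|A'|=3$ and $|B'|=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For public $\zeta$, the states on $UX^nB'^n$ and $UX^nE'^n$ agree. Write $R$ for either share, and $R_i=RY^{i-1}Z_{i+1}^n$. The bracket in \eqref{eq:multi} telescopes to
\[
 \sum_i[I(U:Y_i|R_i)-I(U:Z_i|R_i)]\le nP_{\rm q}(\cN).
\]

Conversely, take a state on $UXR$ with value $\gamma>0$. Apply the Devetak--Winter theorem \cite{DW} to the source that gives $U$ to Alice, $YR$ to Bob and $ZR$ to Eve, each with their own copy of $R$ prepared from $(u,x)$. For $\epsilon>0$ and large $n$, it provides classical variables $K$ and $C$, generated from $U^n$, with
\[
 I(K:Y^nR^nC)\ge n(\gamma-\epsilon),\quad I(K:Z^nR^nC)\le n\epsilon .
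\]
Put $A''=R^nC$ and let $\phi_0$ purify its state. Let $\cZ$ deliver $A''$ to Bob or to Eve with probability $\frac12$ each, the other party receiving an erasure flag. Then $\zeta=(\id\ox\cZ)\phi_0$ is public.

Apply \eqref{eq:GP} to $\cN^{\ox n}$, with the states of $X^nA''$ given $K$ as the ensemble. Bob's term is at least $\frac n2(\gamma-\epsilon)$, and both subtracted terms are at most $n\epsilon$. By \eqref{eq:scale}, $P(\cN,\zeta)\ge\frac12(\gamma-3\epsilon)$.

(b) Consider a state $\sum_x\proj{x}\ox\rho_x^Q$ with binary $x$, and put $\rho=\rho_0+\rho_1$. The function $t\mapsto\|\rho_1-t\rho\|_1$ is convex, and equals $|t-\Tr\rho_1|$ outside $(0,1)$. It is therefore of the form $\EE|\Pi_Q-t|$ for a random variable $\Pi_Q\in[0,1]$.

Regard $\Pi_Q$ as classical side information, with $\Pr[X=1|\Pi_Q]=\Pi_Q$. It gives the same trace norms as $Q$ on the real span of $\rho_0$ and $\rho_1$. Frenkel's formula \cite{Fre}, in the form of \cite{HT}, states that in nats
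\[
 D(\alpha\|\alpha')=\int_1^\infty\!\Big[\frac{\Tr(\alpha-t\alpha')_+}{t}+\frac{\Tr(\alpha'-t\alpha)_+}{t^2}\Big]dt .
\]
It holds equally for probability measures (see also \cite{Sch}). Hence $I(Y:Q)=I(Y:\Pi_Q)$, and likewise for $Z$. So $H(Y|Q)-H(Z|Q)=\EE f(\Pi_Q)$.

The partial trace contracts the trace norm, so $\Pi_R$ precedes $\Pi_{RU}$ in the convex order. Thus $\EE f(\Pi_{RU})\ge\EE\check f(\Pi_{RU})\ge\EE\check f(\Pi_R)$. By \eqref{eq:CK},
\[
 I(U:Y|R)-I(U:Z|R)=\EE f(\Pi_R)-\EE f(\Pi_{RU})\le P(\cN).
\]
Now use (a).

(c) Given $g$, let $\bar g(x)=\EE[g|x]$, and let $g_0$ be the median of the three values of $g$. It lies between any two of them, so $(\bar g(x)-g_0)^2\le\Var[g|x]$. Set $h=g_0$ on an erasure and $h(x)=[\bar g(x)-(1-\eta)g_0]/\eta$ otherwise. Then $h$ has conditional mean $\bar g(x)$ and conditional variance $\frac{1-\eta}{\eta}(\bar g(x)-g_0)^2$. Lemma~\ref{lem:est} gives $P(\cN)=0$.

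Take $U=\pm1$ and $X\in\{0,1,2\}$ uniform and independent. Let $R$ be a qutrit in the state
\[
 \sqrt{1-t}\,\big(\cos\tfrac{2\pi x}{3}\ket0+\sin\tfrac{2\pi x}{3}\ket1\big)+u\sqrt t\,\ket2 .
\]
Then $I(U:R)=0$. For fixed $u$, two of these vectors have inner product $(3t-1)/2$. With $h_2$ the binary entropy,
\begin{align*}
 I(U:YR)&=h_2(t)+(1-t)h_2(\tfrac14)-h_2(\tfrac{1+3t}{4}),\\
 I(U:ZR)&=\eta\,h_2(t).
\end{align*}
The difference is $(1-\eta)h_2(t)-O(t)$, which is positive for small $t$. Apply \eqref{eq:GP} with $A''=R$ and the erasure channel $\cZ$ from (a). Since $I(U:Y)=I(U:Z)=0$, half of this difference is achievable.
\end{proof}

For $\eta=\frac12$ and $t=0.05$, the rate in (c) exceeds $0.024$ bits per channel use.

\section{Discussion}
\label{sec:disc}
Within public correlations, usefulness is governed by discord. In the pure case this confirms the criterion proposed in \cite{CW}: \emph{a pure public state increases the private capacity of some channel if and only if $\zeta^{A'B'}$ is entangled, and then a classical channel of zero capacity suffices.}

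Indeed, an entangled state has discord, so Theorem~\ref{thm:main}(b) applies. If instead $\zeta^{A'B'}=\sum_kp_k\alpha_k\ox\beta_k$, Eve can obtain the label $K$ by measuring her purifying system. Bob's share can be prepared from $K$, so \eqref{eq:condK} excludes a gain. The three-qubit W state, for instance, superactivates a classical wiretap channel. For mixed public states entanglement is not the criterion, since separable states can be nearly optimal by Theorem~\ref{thm:rate}.

The results also apply to pairs of channels. Let $\cZ:A''\to B'E'$ have equal marginals to Bob and Eve, so that $P(\cZ)=0$. Suppose Bob's outputs do not all commute. Then the Choi state $\zeta$ of $\cZ$ is public and has discord. Every code assisted by $\zeta$ is a code for $\cN\ox\cZ$ \cite[Remark~4]{CW}. Hence some classical $\cN$ has
\[
 P(\cN)=P(\cZ)=0<P(\cN\ox\cZ).
\]
It is enough that $\cZ$ maps a bit $a$ to $\psi_a\ox\psi_a$, for two distinct non-orthogonal pure states. So the Csisz\'ar--K\"orner capacity, although additive among classical channels, is not additive in the presence of any such side channel. A classical channel can be insecure against every classical strategy and still carry secrets once identical quantum states are handed to both receivers.

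Three limitations remain. The channel in Theorem~\ref{thm:main}(b) comes from a separation argument, and we have no general lower bound on its assisted rate in terms of $\cD(\zeta)$. We do not know whether the factor two in Theorem~\ref{thm:channels}(a) can be removed. Finally, we have not characterised the useful states among those that are not public.

\begin{thebibliography}{99}
\bibitem{Wyn} A. D. Wyner, \emph{Bell Syst. Tech. J.} 54:1355, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{IEEE Trans. Inf. Theory} 24:339, 1978.
\bibitem{De} I. Devetak, \emph{IEEE Trans. Inf. Theory} 51:44, 2005.
\bibitem{CWY} N. Cai, A. Winter and R. W. Yeung, \emph{Probl. Inf. Transm.} 40:318, 2004.
\bibitem{KDW} A. Khisti, S. Diggavi and G. Wornell, ``Secret-key generation using correlated sources and channels,'' arXiv:0906.1835.
\bibitem{PER} V. M. Prabhakaran, K. Eswaran and K. Ramchandran, ``Secrecy via sources and channels,'' arXiv:0807.0942.
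\bibitem{CW} M. Cai and A. Winter, ``Quantum wiretap channel coding assisted by noisy correlation,'' \emph{Proc. ISIT 2024}, p.~3101; arXiv:2402.13194.
\bibitem{BWY} S. B\"auml, A. Winter and D. Yang, \emph{J. Math. Phys.} 60:072201, 2019.
\bibitem{Wang} K. Wang, ``Not all bipartite entangled states are useful for classical communication,'' arXiv:2612.34520.
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, \emph{Phys. Rev. Lett.} 83:3081, 1999.
\bibitem{ZW} C. Zhu and X. Wang, ``Private communication via zero-private-capacity quantum channels,'' arXiv:2609.10520.
\bibitem{UHE} Uthirakalyani G, P. Halder and D. Elkouss, ``Private communication from Pauli channels with no privacy,'' arXiv:2609.20133.
\bibitem{Hir} C. Hirche, ``Quantum estimation, channel orders, and private capacity,'' arXiv:2610.03706.
\bibitem{Sep} ``Private-capacity superactivation with fully separable discordant inputs,'' arXiv:2612.15078.
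\bibitem{TBR} A. Tikku, M. Berta and J. M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' arXiv:2002.06580.
\bibitem{Smi} G. Smith, ``The private classical capacity with a symmetric side channel and its application to quantum cryptography,'' arXiv:0705.3838.
\bibitem{BO} F. G. S. L. Brand\~ao and J. Oppenheim, ``Public quantum communication and superactivation,'' \emph{IEEE Trans. Inf. Theory} 59:2517, 2013.
\bibitem{Pir} S. Pirandola, \emph{Sci. Rep.} 4:6956, 2014.
\bibitem{BJK} Z. Bar-Yossef, T. S. Jayram and I. Kerenidis, \emph{SIAM J. Comput.} 38:366, 2008.
\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, \emph{SIAM J. Comput.} 38:1695, 2008.
\bibitem{Fre} P. E. Frenkel, \emph{Quantum} 7:1102, 2023.
\bibitem{OZ} H. Ollivier and W. H. Zurek, \emph{Phys. Rev. Lett.} 88:017901, 2001.
\bibitem{HV} L. Henderson and V. Vedral, \emph{J. Phys. A} 34:6899, 2001.
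\bibitem{vD} M. van Dijk, \emph{IEEE Trans. Inf. Theory} 43:712, 1997.
\bibitem{ZW0} C. Zhu and X. Wang, ``Quantum incapacity from observable shadows,'' arXiv:2607.24693.
\bibitem{SBT} D. Sutter, M. Berta and M. Tomamichel, \emph{Commun. Math. Phys.} 352:37, 2017.
\bibitem{HP} F. Hiai and D. Petz, \emph{Commun. Math. Phys.} 143:99, 1991.
\bibitem{Bon} A. Bonami, \emph{Ann. Inst. Fourier} 20(2):335, 1970.
\bibitem{ADJ} A. Anshu, V. K. Devabathini and R. Jain, \emph{Phys. Rev. Lett.} 119:120506, 2017.
\bibitem{HRF} C. Hirche, C. Rouz\'e and D. Stilck Fran\c{c}a, \emph{Quantum} 6:862, 2022.
\bibitem{DW} I. Devetak and A. Winter, \emph{Proc. R. Soc. A} 461:207, 2005.
\bibitem{HT} C. Hirche and M. Tomamichel, \emph{Commun. Math. Phys.} 405:208, 2024.
\bibitem{Sch} L. Schmitt, ``Relative entropy representations via tracial joint spectral measures,'' arXiv:2609.12547.
\end{thebibliography}

\end{document}
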